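# THRESHOLD CLASSIFIERS AND THE LIMITS OF EXACT CALCULATION OF OVERFITTING: A DICHOTOMY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combinatorial theory of overfitting looks for estimates of generalization ability that are both exact and efficiently computable. Such estimates are known for one threshold on one feature. We determine how far they can be extended. We consider all non-degenerate semialgebraic models of classifiers that are invariant under shifts and dilations of the feature space. If a model consists of free thresholds on a single linear feature, then the probability of overfitting and the complete cross-validation can be calculated in polynomial time, with an exponent independent of the number of thresholds. For every other model both functionals are #P-hard, even for training and testing samples of equal size. This covers decision stumps, conjunctions, trees, linear classifiers and ReLU networks on two features. For stumps and linear classifiers on three features we also show that no polynomially computable upper bound approximates the probability of overfitting within any factor, unless P = NP.

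**Keywords:** combinatorial theory of overfitting, probability of overfitting, complete cross-validation, Rademacher complexity, threshold classifier, counting complexity.

**Mathematics Subject Classification:** 68Q32, 68Q17, 60C05, 14P10

## 1. Introduction

A finite set of labelled objects is split at random into a training part and a testing part. A classifier with the fewest training errors is chosen from a given family. Its testing error is a random variable with a well-defined distribution, but the definition involves exponentially many partitions. We ask for which families the main characteristics of this distribution can be found in polynomial time.

The Vapnik–Chervonenkis bounds [1] are easy to evaluate, but on particular data they are heavily overstated. The combinatorial theory of overfitting was developed to remove this gap. Vorontsov [2] found exact formulae for several artificial families, and upper bounds for conjunctions of thresholds were given in [3]. For one threshold with arbitrary labels, Guz [4] estimated the complete cross-validation. Ishkina [5] then calculated both this functional and the probability of overfitting exactly, in polynomial time. The expected overfitting of the same family was treated in [6]. Feature selection, logical and linear classifiers, and the Rademacher complexity are named in [5] as directions for further work.

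Related results point in both directions. Complete cross-validation is polynomially computable for nearest neighbour rules [7]. So is the probability that a random subsample is linearly separable, in any fixed dimension [8]. On the other hand, certain averages over subsamples for weighted nearest neighbour rules are #P-hard [9]. We know of no earlier classification of this kind for empirical risk minimization.

In this paper we give such a classification for a class of models containing the usual parametric ones. The family of [5], with any number of thresholds, turns out to be the only tractable case.

### 1.1. Main definitions

We follow the notation of [5]. An *object* is a point of $\mathbb Q^d$ with a label 0 or 1. The set $\mathbb X$ consists of $L$ objects. As in [5], several objects may lie at one point, with equal or different labels.

A *classifier* is a map $a:\mathbb R^d\to\{0,1\}$. We write $I(a,x)=1$ if $a$ errs on the object $x$, and $I(a,x)=0$ otherwise. The training sample $X$ is uniform among the $C_L^l$ subsets of $\mathbb X$ of size $l$, and $\bar X=\mathbb X\setminus X$. Put
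$$n(a,X)=\sum_{x\in X}I(a,x),\qquad \nu(a,X)=\frac{n(a,X)}{|X|},\qquad \delta(a,X)=\nu(a,\bar X)-\nu(a,X).$$

*Pessimistic empirical risk minimization* (PERM) returns a classifier $\mu X$ of the family that minimizes $n(a,X)$ and, subject to this, maximizes $n(a,\bar X)$. We study the functionals
$$Q_\varepsilon=\mathsf P[\delta(\mu X,X)\ge\varepsilon],\qquad CCV=\mathsf E\,\nu(\mu X,\bar X),\qquad \mathcal R=\mathsf E\max_a\delta(a,X).$$
They are the *probability of overfitting*, the *complete cross-validation* and the *permutational Rademacher complexity* [10]. Square brackets around a condition denote its indicator.

### 1.2. Models of classifiers

Let $U_y(a)$ be the interior of $a^{-1}(y)$. A classifier $a$ *fits* a finite set of labelled points if each point with label $y$ lies in $U_y(a)$.

**Definition 1.** A *model* is a nonempty family $\mathbb H=\{a_\theta:\theta\in\Theta\}$ of classifiers with the following properties.

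- **(M1)** The sets $\Theta$ and $\{(x,\theta):a_\theta(x)=1\}$ are semialgebraic, defined by polynomials with rational coefficients.
- **(M2)** If $a\in\mathbb H$, $\lambda>0$ and $b\in\mathbb R^d$, then $x\mapsto a(\lambda x+b)$ belongs to $\mathbb H$.
- **(M3)** Every labelling of a finite set produced by a member of $\mathbb H$ is fitted by some member of $\mathbb H$.

A model *depends on several features* if there is no $u\ne0$ such that all its classifiers are functions of $\langle u,x\rangle$.

**Example 1.** The following are models: decision stumps, conjunctions of thresholds, decision trees of bounded size, linear classifiers, polynomial classifiers of bounded degree, balls, and ReLU networks of a fixed architecture. Property (M3) follows by slightly changing the thresholds or the output bias.

**Definition 2.** Fix $u\ne0$, an integer $k\ge0$ and a nonempty set $B\subseteq\{0,1\}$. Let $s_1<\dots<s_q$ be the values of $\langle u,x\rangle$ on a finite set. A binary word $b=b_0b_1\dots b_q$ with $b_0\in B$ gives the label $b_i$ to the points with value $s_i$. Put $\operatorname{sw}(b)=\#\{i:b_i\ne b_{i-1}\}$. A model is a *threshold model* if, for some $u,k,B$, it produces on every finite set exactly the labellings given by words with $\operatorname{sw}(b)\le k$.

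The case $k=1$, $B=\{0\}$ is the family of [5]. Unions of a given number of intervals and trees of a given size on one feature are also threshold models.

### 1.3. Formulation of the problem and main result

The model is fixed. The input consists of $\mathbb X$, $l$ and a rational $\varepsilon$. Hardness refers to polynomial-time Turing reductions.

**Theorem 1.** *Let $\mathbb H$ be a model.*

1. *If $\mathbb H$ is a threshold model, then $Q_\varepsilon$, $CCV$ and $\mathcal R$ are computable in polynomial time.*
2. *Otherwise each of $Q_\varepsilon$ and $CCV$ is #P-hard to compute, even for $l=L/2$.*
3. *If $\mathbb H$ depends on several features and is closed under $a\mapsto1-a$, then $\mathcal R$ is also #P-hard for $l=L/2$.*

Section 2 proves part 1. Section 3 shows that either functional in part 2 allows one to evaluate a certain generating polynomial. In Section 4 we extract the number of perfect matchings from this polynomial when the model depends on several features. In Section 5 we extract the number of independent sets for all remaining models. Section 6 deals with upper bounds.

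We use the standard facts on dimension, connected components and smooth stratifications of semialgebraic sets [11]. We also use quantifier elimination and the cylindrical decomposition of Collins [12]. For a fixed number of variables, the decomposition is computed in polynomial time. It gives a point in every cell, and a rational point in every open cell. In particular, the error matrix of a fixed model has polynomial size and is computable in polynomial time. So empirical risk minimization itself is easy in all cases of Theorem 1.

## 2. Overfitting of threshold models

The next lemma belongs to a known type of convexity statements for segmentation problems, and the Lagrangian relaxation below is also standard in optimization [13, 14]. We use them to count partitions.

**Lemma 1.** *Let the cost of a word be $\sum_{i\ge1}c_i(b_i)$. Let $f(k)$ be the least cost of a word with $b_0\in B$ and $\operatorname{sw}(b)\le k$. Then $f(k-2)+f(k+2)\ge2f(k)$ for $k\ge2$.*

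*Proof.* Let $b$ and $b'$ be optimal for $k-2$ and $k+2$. The claim is clear if $\operatorname{sw}(b')\le k$.

Otherwise let $\Delta(i)$ be the number of switches of $b'$ up to position $i$ minus that of $b$. It starts at 0, moves by at most 1 at each step, and ends at a value at least 3. With $e=[b_0\ne b_0']$, the words agree at position $i$ exactly when $\Delta(i)\equiv e\pmod2$.

Exchange the segments of the two words between the first positions where $\Delta=e$ and $\Delta=e+2$. The new words have $\operatorname{sw}(b)+2\le k$ and $\operatorname{sw}(b')-2\le k$ switches, and the same total cost. □

**Theorem 2.** *For the families of Definition 2, the functionals $Q_\varepsilon$, $CCV$ and $\mathcal R$ are computable in polynomial time, even when $k$ is part of the input.*

*Proof.* The direction $u$ of a threshold model can be taken algebraic, by (M1), so the objects can be sorted in polynomial time.

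Use the cost $\alpha n(b,X)-\beta n(b,\bar X)$. For $(\alpha,\beta)=(L,1)$, the value $f(k)$ determines the training and testing errors of PERM. For $(\alpha,\beta)=(L-l,l)$, it determines $\max_a\delta(a,X)$. So it suffices to find the distribution of $f(k)$.

For integers $\lambda\ge0$ put
$$\Psi(\lambda)=\min_b\Big(\operatorname{cost}(b)+\lambda\Big\lceil\frac{\operatorname{sw}(b)-k}2\Big\rceil\Big)=\min_{i\ge-k/2}\big(f(k+2i)+\lambda i\big).$$
This function is concave and does not exceed $f(k)$. By Lemma 1 it equals $f(k)$ at $\lambda=f(k)-f(k+2)\le L^2$. Hence for each $X$ there is exactly one $\lambda\in\{0,\dots,L^2\}$ with
$$\Psi(\lambda-1)<\Psi(\lambda)\ge\Psi(\lambda+1),\tag{1}$$
where the first inequality is omitted for $\lambda=0$. For this $\lambda$ we have $f(k)=\Psi(\lambda)$.

Read the objects in sorted order. Let $V_\lambda(c,y)$ be the minimum of $2\operatorname{cost}+\lambda\operatorname{sw}$ on the part already read, over words with initial letter $c$ and current letter $y$. Initially it is 0 for $y=c$ and $+\infty$ otherwise. It is updated by two rules:

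- at a new value of the feature, $V_\lambda(c,y)$ becomes $\min\{V_\lambda(c,y),V_\lambda(c,1-y)+\lambda\}$;
- an object with label $1-y$ adds $2\alpha$ to $V_\lambda(c,y)$ if it lies in $X$, and $-2\beta$ otherwise.

At the end,
$$2\Psi(\lambda)=\min_{c\in B,\ y}\big(V_\lambda(c,y)-\lambda k+\lambda[c+y+k\text{ is odd}]\big).$$

For each $\lambda$, take as a state the tables $V_{\lambda-1},V_\lambda,V_{\lambda+1}$ and the number of training objects read. A state consists of at most 13 integers, each $O(L^2)$ in absolute value. The next state depends only on whether the next object is put in $X$. We count recurrently the partitions leading to each state. Finally we keep the states with $l$ training objects that satisfy (1), and sum over $\lambda$. □

This proves part 1 of Theorem 1. The exponent is large, but it does not depend on $k$, although the family may contain exponentially many classifiers.

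## 3. Samples with multiple objects

**Definition 3.** Let $\mathbb F$ be a list of objects, possibly with repetitions. A classifier is *optimal* if it minimizes $n(a,\mathbb F)$ over $\mathbb H$. The list is a *frame* if it contains an object $x_0$ on which no optimal classifier errs. An object $x_*$ is a *probe* if some optimal classifier errs on it and some does not.

For integer vectors $j,m$ indexed by a list of objects $x_i$, put
$$n(a,j)=\sum_ij_iI(a,x_i),\qquad C_m^j=\prod_iC_{m_i}^{j_i},\qquad S_t(\varphi,m)=\sum_{j\ge0,\ |j|=t}C_m^j\,\varphi(j).$$
Here $|j|=\sum_i j_i$. Thus $S_t$ sums $\varphi$ over the $t$-element subsets of a sample with multiplicities $m$. It is a polynomial in $m$.

**Lemma 2.** *Let $|\mathbb X_0|=L_0$. For $l>2L_0$, let $\mathbb X$ consist of $\mathbb X_0$ and $2l-L_0$ further objects. Suppose that a function of $X$ depends only on $X\cap\mathbb X_0$ and not on $l$. Let $F_t$ be its sum over the $t$-element subsets of $\mathbb X_0$. Then its sums over all $l$-element subsets of $\mathbb X$, for $L_0+1$ values of $l$, determine all the numbers $F_t+F_{L_0-t}$ in polynomial time.*

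*Proof.* With $(l)_t=l(l-1)\cdots(l-t+1)$, the sum over all $X$ equals
$$\sum_tC_{2l-L_0}^{\,l-t}F_t=\frac{(2l-L_0)!}{l!^2}\sum_tF_t\,(l)_t\,(l)_{L_0-t}.$$
The polynomials $(l)_t(l)_{L_0-t}$ with $t\le L_0/2$ have degree $L_0$. They are linearly independent, because the least nonnegative integer at which the $t$-th one is nonzero is $L_0-t$. It remains to interpolate. □

The next theorem allows exponentially large multiplicities. The idea of reducing large weights modulo small primes goes back to Valiant [15].

**Theorem 3.** *Fix a model and a number $r$. Let a frame with at most $r$ objects and a list $V$ containing a probe $x_*$ be given. For $j\ge0$ indexed by $V$, let $g(j)=1$ if some classifier minimizing $n(a,j)$ among the optimal ones errs on $x_*$, and let $g(j)=0$ otherwise.*

*Given an oracle for either $Q_\varepsilon$ or $CCV$ with $l=L/2$, one can compute $S_t(g,m)$ for $m\ge0$ in time polynomial in $t$ and in the binary length of the data, including $m$.*

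*Proof.* Let $T$ be the list consisting of $V$, the frame, and the object $\bar x_*$ obtained by reversing the label of $x_*$. Let $\mathbb A$ be the set of error vectors on $T$ of the classifiers that are correct on $x_0$.

*Step 1: fixing the ties.* Choose a positive integer vector $v$ on $T$, with polynomially bounded entries, such that the numbers $n(a,v)$, $a\in\mathbb A$, are distinct. The entries can be chosen one by one, since a pair of error vectors excludes only one value of the last entry where they differ. We choose the entry of $x_*$ last and make it larger than the sum of the others.

For $j\in\mathbb Z^T$, let $\mu(j)$ minimize $n(a,j)$ over $\mathbb A$, with ties resolved in favour of larger $n(a,v)$. Put
$$G(j)=I(\mu(j),x_*),\qquad \Lambda(j)=\sum_ij_i\,I(\mu(j-e_i),x_i),$$
where the $e_i$ are the unit vectors. Let $w$ equal $t+1$ on each entry of the frame and 0 elsewhere. For $j\ge0$ supported on $V$ with $|j|=t$, every minimizer of $n(a,j+w)$ is optimal. Therefore
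$$g(j)=G(j+w).\tag{2}$$

*Step 2: using the oracle.* We show that, for all $t$ and all $m\ge0$ on $T$, the first oracle gives $S_t(G,m)$ and the second gives $S_{t+1}(\Lambda,m)$.

Take a prime $p>2t+1$ and put
$$m'=(m\bmod p)+p(|T|+2)v.$$
The two sums do not change modulo $p$ when $m$ is replaced by $m'$. The numbers $n(a,m')$ are ordered in the same way as the numbers $n(a,v)$, and any two of them differ by more than $2p$.

Let $\mathbb X_0$ have multiplicities $m'$. Apply Lemma 2 with copies of $x_0$ as the further objects. Every training sample contains more than $L_0$ of these copies. Hence PERM returns $\mu(j)$, where $j$ counts the objects of $X\cap\mathbb X_0$.

For $Q_\varepsilon$ put
$$\tau=\min\{n(a,m'):a\in\mathbb A,\ I(a,x_*)=1\}-2t,\qquad\varepsilon=\tau/l.$$
The event $\delta\ge\varepsilon$ means that $n(\mu(j),m')-2n(\mu(j),j)\ge\tau$. For $|j|=t$ this is equivalent to $G(j)=1$. For $|j|=L_0-t$ it is impossible, since there are at most $t$ testing errors and $\tau>2p-2t>t$. So $F_t+F_{L_0-t}=S_t(G,m')$.

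For $CCV$ we sum the numbers of testing errors. The identity $(m_i-j_i)C_{m_i}^{j_i}=(j_i+1)C_{m_i}^{j_i+1}$ gives $F_t=S_{t+1}(\Lambda,m')$. If $|j|=L_0-t$, then $\mu(j)$ is the minimizer of $n(a,m')$. So $F_{L_0-t}=C_{L_0-1}^{t-1}\min_{\mathbb A}n(a,m')$ is known.

The required sums have polynomial binary length. Polynomially many small primes therefore determine them by the Chinese remainder theorem.

*Step 3: shifting the argument.* Pascal's rule gives
$$S_t(\varphi(\cdot+e_i),m)=S_{t+1}(\varphi,m+e_i)-S_{t+1}(\varphi,m).$$
So the argument of $G$ or $\Lambda$ can be shifted by a vector $w'\ge0$ using $\prod_i(w_i'+1)$ evaluations. This number is polynomial if $w'$ has boundedly many nonzero entries, each polynomially bounded. By (2), the proof for $Q_\varepsilon$ is complete.

*Step 4: passing from $\Lambda$ to $G$.* Let $e$ and $\bar e$ be the unit vectors of $x_*$ and $\bar x_*$. Since $n(a,e+\bar e)=1$ for every $a$, we have $\mu(j+e+\bar e)=\mu(j)$. Hence
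$$\Lambda(j+e+\bar e)-\Lambda(j)=1+G(j-e)-G(j+e).$$
Replace $j$ by $j+w+(2q+1)e$ and sum over $0\le q<M$, where $M=t+|w|$. The right side becomes $M+G(j+w)-G(j+w+2Me)$. The last term vanishes, because $2M>|j+w|$ and some member of $\mathbb A$ is correct on $x_*$. Step 3 now gives $S_t(g,m)$. □

## 4. Models depending on several features

In this section $\mathbb H$ depends on several features. We show that a frame of bounded size cuts out of $\mathbb H$ two direct chains, in the sense of [5], which pass through the same objects in two arbitrary orders. Only invariance under shifts is used.

### 4.1. Boundaries of classifiers

Put $\partial a=\overline{U_0(a)}\cap\overline{U_1(a)}$. By (M1), the set $U_0(a)\cup U_1(a)$ is dense. Hence a connected set that meets both $U_0(a)$ and $U_1(a)$ meets $\partial a$.

**Lemma 3.** *There is $D=D(\mathbb H)$ with the following property. If $\partial a\ne\varnothing$, then a nonzero polynomial $f_a$ of least degree vanishing on $\partial a$ has degree at most $D$ and divides every polynomial vanishing on $\partial a$. The set $\partial a$ has local dimension $d-1$ everywhere, and the points with $\nabla f_a\ne0$ are dense in it.*

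*Proof.* The product of those defining polynomials that are not identically zero in $x$ vanishes on $\partial a$. This gives $D$.

The set $\partial a$ disconnects every ball centred on it, and a semialgebraic set of dimension at most $d-2$ cannot do so. This gives the local dimension.

The common zeros of coprime polynomials have dimension at most $d-2$. So the greatest common divisor of two polynomials vanishing on $\partial a$ also vanishes there, which proves divisibility. Finally, $f_a$ is square-free by minimality, so its singular zeros have dimension at most $d-2$. □

We call $\deg f_a$ the *degree* of $a$, and the points of $\partial a$ with $\nabla f_a\ne0$ *regular*. Let $\mathbb G=\{a\in\mathbb H:0\in\partial a\}$. A *configuration* is a finite list of labelled points of $\mathbb R^d$.

**Definition 4.** Let $|u|=1$. A classifier $a$ is *$(u,\eta,\rho)$-flat* if the open set
$$K(u,\eta,\rho)=\{x:\langle u,x\rangle>\eta|x|,\ |x|<\rho\}$$
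misses $U_0(a)$ and the set $-K(u,\eta,\rho)$ misses $U_1(a)$. A configuration $Z$ is *$(u,\eta)$-flat* if, for some $\rho>0$, every $a\in\mathbb G$ that fits a configuration within distance $\rho$ of $Z$ is $(u,\eta,\rho)$-flat.

A flat configuration stays flat when points are added or slightly moved. If one classifier is flat for both $u$ and $u'$ with the same $\eta$, then
$$|u-u'|\le2\eta.\tag{3}$$
Otherwise a neighbourhood of a small multiple of $u-u'$ would miss both $U_0$ and $U_1$.

We call $a\in\mathbb G$ *leading* for $Z$ if it fits $Z$, the origin is a regular point of $\partial a$, and no member of $\mathbb G$ of higher degree fits a configuration in some neighbourhood of $Z$.

If some member of $\mathbb G$ fits $Z$, then every open neighbourhood of $Z$ contains a configuration with a leading classifier. Indeed, take a member of $\mathbb G$ of the highest degree among those fitting a configuration in this neighbourhood. Then shift it slightly, so that the origin becomes a regular point.

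**Lemma 4.** *Let $a$ be leading for $Z$. There is a unit vector $u$ parallel to $\nabla f_a(0)$ such that, for every $\eta>0$, one can extend $Z$ to a $(u,\eta)$-flat configuration fitted by $a$ by adding at most $r_0=2C_{D+d}^d+2$ points.*

*Proof.* Scale $f=f_a$ so that $u=\nabla f(0)$ is a unit vector. Take a small closed cylinder $W$, centred at 0 and with axis $u$, such that $\langle\nabla f,u\rangle>0$ in $W$, $f>0$ on its upper base, and $f<0$ on its lower base. These conditions persist for all polynomials $f'$ of degree at most $D$ close to $f$. They imply that the sets $W_\pm(f')=\{x\in W:\pm f'(x)>0\}$ are connected.

The sets $W_\pm(f)$ miss $\partial a$, so each meets exactly one of $U_0(a)$ and $U_1(a)$. They meet different ones because $0\in\partial a$. After changing the sign of $f$ if necessary, we add to $Z$ a point of $W_+(f)\cap U_1(a)$ and a point of $W_-(f)\cap U_0(a)$. All added points are labelled by $a$.

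By Lemma 3 and linear algebra, there are at most $C_{D+d}^d$ points $b_i\in\partial a$ such that every polynomial of degree at most $\deg f$ vanishing at all of them is proportional to $f$. For each $b_i$, add a point of $U_0(a)$ and a point of $U_1(a)$ within distance $\sigma$ of $b_i$.

Let $a'\in\mathbb G$ fit a sufficiently small perturbation of the extended configuration. Its degree is at most $\deg f$, and $f_{a'}$ has a zero within $2\sigma$ of each $b_i$. By compactness of the unit sphere in the space of polynomials, a multiple $f'$ of $f_{a'}$ is as close to $f$ as we wish when $\sigma$ is small, uniformly in $a'$.

The connected set $W_+(f')$ then misses $\partial a'$ and contains a point of $U_1(a')$. Hence it misses $U_0(a')$. Similarly, $W_-(f')$ misses $U_1(a')$. Finally, $f'(0)=0$, and $|\nabla f'-u|<\eta$ on a ball inside $W$ whose radius $\rho$ does not depend on $a'$. Therefore $\pm K(u,\eta,\rho)\subseteq W_\pm(f')$. □

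### 4.2. Two direct chains inside a model

For a list $Y$ of unlabelled points, let $\Pi(Y)\subseteq\{0,1\}^Y$ be the set of labellings fitted by members of $\mathbb G$. We call $Y$ *stable* if $\Pi$ is constant near $Y$.

A small perturbation can only enlarge $\Pi(Y)$. So every nonempty open set of lists contains a stable one, namely any list maximizing $|\Pi|$. If $Y$ is stable and $Y'$ is a sublist, then the restriction $\Pi(Y)\to\Pi(Y')$ is onto, because the other points can be moved into $U_0(a)\cup U_1(a)$.

**Lemma 5.** *There are $r_1$ and $\alpha>0$ such that for every small $\eta>0$ one can find a stable list $Y$ of at most $r_1$ points, an integer linear form $c$ on $\{0,1\}^Y$, and unit vectors $u_1,u_2$ with the following properties. The lines spanned by $u_1$ and $u_2$ make an angle of at least $\alpha$. Each minimizer of $c$ on $\Pi(Y)$ is a $(u_1,\eta)$-flat or a $(u_2,\eta)$-flat configuration, and both kinds occur.*

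*Proof. Step 1: two different normals.* Let $a'$ be leading for the empty configuration, and let $u'$ be its vector from Lemma 4. Not all classifiers are functions of $\langle u',x\rangle$. So by (M3), some classifier fits two oppositely labelled points whose difference is orthogonal to $u'$. It also fits $D+1$ copies of this pair, shifted by distinct small multiples of $u'$.

Take a neighbourhood of this configuration in which the $D+1$ segments joining the pairs have disjoint projections on $u'$. Let $a''\in\mathbb H$ have the highest degree among the classifiers fitting a configuration in this neighbourhood.

Suppose that $\nabla f_{a''}$ is parallel to $u'$ at all regular points. Then $\langle u',x\rangle$ is constant on each of the finitely many components of the set of regular points. Thus $\partial a''$ lies in finitely many hyperplanes orthogonal to $u'$. It meets at least $D+1$ of them, each in a set of dimension $d-1$. This gives $D+1$ linear factors of $f_{a''}$, a contradiction.

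Hence the normal at some regular point is not parallel to $u'$. Shift $a''$ together with its configuration so that this point becomes the origin. Then $a''$ is leading, and its vector $u''$ spans a line at an angle $\beta>0$ to the line of $u'$.

Choose $\eta_0$ so that unit vectors at distance at most $2\eta_0$ make an angle of at most $\beta/4$. Apply Lemma 4 with $\eta_0$ to $a'$ and to $a''$. Let $Y_0$ list the points of both resulting configurations. Move them slightly so that $Y_0$ is stable and both classifiers are constant near each point. Then $\Pi_0=\Pi(Y_0)$ contains a $(u',\eta_0)$-flat labelling $\pi'$ and a $(u'',\eta_0)$-flat labelling $\pi''$. Nothing so far depends on $\eta$.

*Step 2: a normal for every labelling.* Let $\eta\le\eta_0$. Start with $Y=Y_0$ and $c=0$, and treat the labellings $\pi\in\Pi_0$ in turn. All moves below are small enough to preserve the sets $\Pi$ and the flatness properties already obtained.

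Choose an extension $\omega\in\Pi(Y)$ of $\pi$ with the least value of $c$. After a small move of $Y$, it has a leading classifier. Lemma 4 extends it to a $(u_\pi,\eta)$-flat labelling $\tilde\omega$ of a longer list, for some unit vector $u_\pi$. We make this list stable by another small move and call it $Y$. Replace $c$ by a large multiple of $c$ plus the Hamming distance to $\tilde\omega$, which is linear up to a constant.

Now $\tilde\omega$ is the only minimizer of $c$ among the extensions of $\pi$. For the labellings treated earlier, the new minimizers extend old ones and so remain flat. At the end $|Y|\le r_1=|Y_0|+r_0|\Pi_0|$, and for each $\pi$ all its minimizing extensions are $(u_\pi,\eta)$-flat.

*Step 3: an edge on which the normal jumps.* By (3), the lines of $u_{\pi'}$ and $u_{\pi''}$ make an angle of at least $\beta/2$. The elements of $\Pi_0$ are the vertices of the polytope $\operatorname{conv}\Pi_0$, whose graph is connected. So on some edge $\pi_1\pi_2$, the lines of $u_1=u_{\pi_1}$ and $u_2=u_{\pi_2}$ make an angle of at least $\alpha=\beta/(2|\Pi_0|)$.

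Add to $c$ an integer multiple of a coordinate where $\pi_1$ and $\pi_2$ differ, so that the minima over their extensions become equal. Then add a large multiple of an integer form whose only minimizers on $\Pi_0$ are $\pi_1$ and $\pi_2$. □

**Theorem 4.** *There are a constant $r$ and a polynomial algorithm that does the following. Given a finite set $V$ with two linear orders, it places the elements of $V$ at rational points and constructs a frame with at most $r$ objects. The sets $\{v\in V:a(v)=0\}$ for optimal $a$ are exactly the prefixes of the two orders, including $\varnothing$ and $V$.*

*Proof.* Put $\tau=1/(4|V|)$. Consider a labelled list $\mathbb F$ and an affine map $z:\mathbb R^2\to\mathbb R^d$. Call a classifier *clean* if it is constant near each point of $\mathbb F$. Say that $a$ *cuts at $s_i=\sigma$* if, for $s\in[0,1]^2$,
$$s_i\ge\sigma+\tau\ \Rightarrow\ z(s)\notin\overline{U_0(a)},\qquad s_i\le\sigma-\tau\ \Rightarrow\ z(s)\notin\overline{U_1(a)}.$$
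We seek $\mathbb F$ and $z$ with two properties:

- **(i)** every clean optimal classifier is correct on the first object of $\mathbb F$ and cuts at $s_i=\sigma$ for some $i\in\{1,2\}$ and $\sigma\in\mathbb R$;
- **(ii)** for all $i\in\{1,2\}$ and $\sigma\in[0,1]$, some clean optimal classifier cuts at $s_i=\sigma$.

*Existence.* Apply Lemma 5 with $\eta<\tau\sin\alpha/6$. There are finitely many possibilities for $\Pi(Y)$ and its set of minimizers, so we may take $c$ with bounded coefficients. Up to a constant, $c$ is the number of errors on a bounded list of labelled copies of points of $Y$.

Let $e_1,e_2$ be the basis dual to $u_1,u_2$ in their span. Put $z(s)=h(s_1e_1+s_2e_2)$ with small $h>0$. Let $\rho$ be a common flatness radius of the minimizers. Since $|e_i|\le1/\sin\alpha$,
$$z(s)-z(s')\in K(u_i,\eta,\rho)\quad\text{whenever }s,s'\in[-1,2]^2,\ s_i-s_i'\ge\tau.\tag{4}$$
The list $\mathbb F$ begins with $z(-1,-1)$ labelled 0 and $z(2,2)$ labelled 1, and continues with the objects representing $c$. Each of the first two objects is repeated more times than there are objects representing $c$.

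Take $a\in\mathbb G$ fitting a minimizer of the $i$-th kind, and put $b=z(\sigma,\sigma)$ with $\sigma\in[0,1]$. For small $h$, the classifier $a(\cdot-b)$ fits the same labelling of $Y$. By (4), it cuts at $s_i=\sigma$, and after a further arbitrarily small shift it fits the two repeated objects.

Conversely, let $a$ be clean and optimal. Such classifiers exist by (M3). Then $a$ is correct on the two repeated objects, so $\partial a$ contains a point $b=z(\sigma,\sigma)$ with $\sigma\in[-1,2]$. The classifier $a(\cdot+b)\in\mathbb G$ fits on $Y-b$ the labelling $\omega$ that $a$ gives to $Y$. By stability, $\omega\in\Pi(Y)$.

It follows that $\omega$ minimizes $c$ and that the classifiers constructed above are optimal. Thus $a(\cdot+b)$ is flat, and by (4) the classifier $a$ cuts at $s_i=\sigma$ for some $i$. This proves (i) and (ii).

*Computation.* The argument remains valid under small perturbations of $Y$ and $z$. There are only finitely many choices of the labels and repetition numbers. For each choice, (i) and (ii) form a fixed first-order formula in $(Y,z,\tau)$. For at least one choice, the set of solutions $(Y,z)$ has an interior point. Quantifier elimination and cylindrical decomposition find a rational solution in polynomial time.

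Place the element with ranks $i,i'$ in the two orders at $z\big((i-\frac12)/|V|,\ (i'-\frac12)/|V|\big)$. By (M3) and (i), $\mathbb F$ is a frame and every optimal classifier gives a prefix. Every prefix is obtained from (ii) with $\sigma=i/|V|$, after a small shift that makes the classifier constant near each point of $V$. □

### 4.3. Counting perfect matchings

**Theorem 5.** *If $\mathbb H$ depends on several features, then $Q_\varepsilon$ and $CCV$ are #P-hard for $l=L/2$. If $\mathbb H$ is also closed under $a\mapsto1-a$, the same holds for $\mathcal R$.*

*Proof.* Counting perfect matchings in a bipartite graph is #P-hard [15]. Let both parts of the graph be $\{1,\dots,n\}$. Let $V$ consist of the edges $(i,k)$ and the symbols $x_*,y_1,\dots,y_n,x^*$. The first order is
$$x_*,\ y_1,\ \text{edges }(1,\cdot),\ y_2,\ \text{edges }(2,\cdot),\ \dots,\ y_n,\ \text{edges }(n,\cdot),\ x^*.$$
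The second order groups the edges by their second ends in the same way. Apply Theorem 4, and put $m_{(i,k)}=\xi^{2n+1-i-k}$.

*The functionals $Q_\varepsilon$ and $CCV$.* Give each $y_i$ the label 1 and multiplicity 1. Give all other elements the label 0, and give $x_*,x^*$ multiplicity 0. An optimal classifier errs on the probe $x_*$ exactly when its prefix is empty. So $g(j)=1$ exactly when no prefix contains more chosen edges than chosen symbols $y_i$.

A nonzero term of $S_{2n}(g,m)$ must therefore use all the $y_i$ and $n$ edges, counted with multiplicity. The first ends of these edges, in increasing order, satisfy $i_s\ge s$. The same holds for the second ends. Hence the degree of the term in $\xi$ is at most
$$n(2n+1)-2(1+\dots+n)=n^2.$$
Equality holds exactly when the edges form a perfect matching. Every perfect matching has $g(j)=1$ and contributes $\xi^{n^2}$. So the number of perfect matchings is the coefficient of $\xi^{n^2}$, which we find by Theorem 3 and interpolation.

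*The functional $\mathcal R$.* Now take $m_{(i,k)}$ objects of each label at every edge, and two objects with label 0 at every $y_i$. Denote these multiplicities by $m$. For a training vector $j$ and a prefix $P$, the testing errors minus the training errors exceed their value for the empty prefix by
$$W(P)=2\big(j^0(P)-j^1(P)-\#\{i:y_i\in P\}\big),$$
where $j^y(P)$ counts the training objects in $P$ with label $y$.

Put $A=\max_PW(P)\ge0$. If $|j|=n$, then $W(V)\le0$. So $W(V)=A$ means that all training objects have label 0 and all $W(P)\le0$. Consider
$$Z(\xi)=\sum_{|j|=n}C_m^j\,[W(V)=A].$$
A training object at $y_i$ obeys the same prefix restrictions as an edge $(i,i)$, but has a smaller degree in $\xi$. By the argument above, $\deg Z\le n^2$ and the coefficient of $\xi^{n^2}$ counts perfect matchings. It remains to find $Z(\xi)$ modulo primes $p>n$.

Form $\mathbb X_0$ as follows. Reduce the multiplicities of the edges modulo $p$. Add $pM$ copies of the frame with reversed labels, where $M$ exceeds twice the number of other objects plus two. Apply Lemma 2 with copies of $x_0$ to the function
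$$l\max_a\delta(a,X)=\max_a\big(n(a,\mathbb X_0)-2n(a,X\cap\mathbb X_0)-(L_0-2t)I(a,x_0)\big),\qquad t=|X\cap\mathbb X_0|.$$
Exchanging $X$ with $\bar X$ and $a$ with $1-a$ shows that $F_t=F_{L_0-t}$. So we obtain every $F_t$.

For $t\le n$, the terms in which $X\cap\mathbb X_0$ meets the reversed frame have binomial weights divisible by $p$. In the other terms the maximum is attained at an optimal classifier. It then equals $A$ plus the value for the empty prefix.

Define $F_t^+$ in the same way, with one additional object with label 1 at $x^*$. If this object is in the testing sample, it increases the maximum by $[W(V)=A]$. If it is in the training sample, it leaves the maximum unchanged. Hence $Z(\xi)\equiv F_n^+-F_n-F_{n-1}\pmod p$. □

## 5. Constrained thresholds on one feature

It remains to consider models that are not threshold models although all their classifiers are functions of $\langle u,x\rangle$. An example is the family of unions of two intervals of equal length. We restrict the model to a coordinate axis not orthogonal to $u$, and so assume $d=1$.

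Outside a finite set, each classifier $a$ is a step function that switches at the points of $\partial a$. Let $k=\max_a|\partial a|$ and $\Delta=\{\theta\in\mathbb R^k:\theta_1<\dots<\theta_k\}$. For $c\in\{0,1\}$, consider the boundaries of the classifiers that have $k$ switches and equal $c$ near $-\infty$. Let $\mathcal D_c$ be the closure in $\Delta$ of this set of tuples. If $\theta\in\mathcal D_c$, then the model reproduces the corresponding step function on every finite set avoiding $\theta$.

Suppose that each $\mathcal D_c$ is empty or equal to $\Delta$. Then, by (M3), we have a threshold model with $B=\{c:\mathcal D_c\ne\varnothing\}$, since labellings with fewer than $k$ switches are allowed for either initial letter. So we may fix $\mathcal D=\mathcal D_c$ with $\varnothing\ne\mathcal D\ne\Delta$.

**Lemma 6.** *There are a point $\theta^*\in\mathcal D$, a set $J$ of indices, an index $\gamma\notin J$, a sign $\sigma$ and a smooth function $\varphi(\theta_J)$ such that:*

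1. *$\sigma(\theta_\gamma-\varphi(\theta_J))\le0$ for all $\theta\in\mathcal D$ near $\theta^*$;*
2. *every $\theta_J$ near $\theta^*_J$ extends to a point $\theta\in\mathcal D$ with $\theta_\gamma=\varphi(\theta_J)$, and this point tends to $\theta^*$ as $\theta_J\to\theta_J^*$;*
3. *$\theta^*$ and $\nabla\varphi(\theta_J^*)$ are algebraic, and at least two partial derivatives $\varphi_\alpha,\varphi_\beta$ at $\theta_J^*$ are nonzero.*

*Proof.* If $\mathcal D$ has empty interior, then near a generic point it is a smooth manifold $M$ of dimension less than $k$. Otherwise the boundary of $\mathcal D$ separates two nonempty open parts of the convex set $\Delta$. Near some point this boundary is then a smooth hypersurface $M$ with $\mathcal D$ on exactly one side.

In both cases $M$ is locally a graph over some coordinates $J$. Choose $\gamma\notin J$, and let $\varphi$ be the corresponding component of the graph. Everything is semialgebraic over the real algebraic numbers, so we may choose $\theta^*\in M$ algebraic, and then the gradient is algebraic too. This gives statements 1 and 2.

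By (M2), the vectors $(1,\dots,1)$ and $\theta^*$ are tangent to $M$. The nonzero form $d\theta_\gamma-d\varphi$ vanishes on both. Since the coordinates of $\theta^*$ are distinct, this form has at least three nonzero coefficients. □

**Theorem 6.** *For the models of this section, $Q_\varepsilon$ and $CCV$ are #P-hard for $l=L/2$.*

*Proof.* Counting independent sets in a bipartite graph is #P-hard [16]. We may assume that both parts have $n$ vertices. Number the first part by $1,\dots,n$ and the second by $n+1,\ 2(n+1),\dots,n(n+1)$. The sums of two numbers from different parts are distinct and do not exceed $N=n(n+2)$.

*Step 1: the frame.* Let $h=h_0/N^2$, where $h_0$ is a small constant. Near the points $\theta^*_\alpha,\theta^*_\beta,\theta^*_\gamma$ of the real line, use the respective coordinates
$$\sigma\varphi_\alpha\,(x-\theta^*_\alpha)/h,\qquad\sigma\varphi_\beta\,(x-\theta^*_\beta)/h,\qquad\sigma\,(x-\theta^*_\gamma)/h.$$
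Surround each $\theta_i^*$ by an interval, called a *window*. For $i=\alpha,\beta,\gamma$ its radius is $50N$ in the new coordinate. For the other $i\in J$ its radius is $h^2$. For the remaining indices its radius is a small constant.

The frame consists of the $2k$ ends of the windows, labelled by the step function of $\theta^*$. Here and below all points are replaced by rational points within distance $h^3$. This does not affect the inequalities that follow.

By (M3) and the maximality of $k$, an optimal classifier agrees on the sample with a step function from $\mathcal D$ that has one threshold in each window. Let $A,B,\Gamma$ be the new coordinates of its thresholds $\alpha,\beta,\gamma$. In these coordinates the error of the linear approximation to $\varphi$ is $O(hN^2)=O(h_0)$. So Lemma 6 gives two facts:

- every such step function satisfies $\Gamma<A+B+\frac18$;
- all values $|A|,|B|\le20N$ occur with $|\Gamma-A-B|<\frac18$.

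*Step 2: the objects.* For each $s=0,\dots,N$, called a *slot*, we place objects as follows.

- In window $\alpha$, put an object at $10s$. Put another at $10s+2$ if $s$ is the number of a vertex of the first part.
- In window $\beta$, do the same for the second part.
- In window $\gamma$, put an object at $10s+3$ if $s$ is the sum of the ends of an edge, and at $10s+5$ otherwise.

A threshold *passes* an object of its window if the threshold has the larger coordinate. Choose the labels so that objects in windows $\alpha,\beta$ are misclassified exactly when passed, and objects in window $\gamma$ exactly when not passed.

The probe is the object of slot 0 in window $\gamma$. The optimal classifier $a_0$ with $A=B=-\frac14$ passes nothing. A classifier that errs on the probe makes all the errors of $a_0$ on these objects. Hence $g(j)=1$ exactly when $a_0$ minimizes $n(a,j)$ among the optimal classifiers.

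Suppose that $j$ chooses $N+1$ objects in each of the three windows, counted with multiplicity. Let their coordinates be $A_0\le\dots\le A_N$, $B_0\le\dots\le B_N$ and $\Gamma_0\le\dots\le\Gamma_N$. We claim that
$$g(j)=1\iff\Gamma_{i+i'}>A_i+B_{i'}\quad\text{for all }i,i'\ge0,\ i+i'\le N.\tag{5}$$

A classifier better than $a_0$ passes some numbers $i,i'$ of chosen objects in the first two windows, and more than $i+i'$ in the third. Then $\Gamma_{i+i'}<A_i+B_{i'}+\frac18$. The left side is odd and $A_i+B_{i'}$ is even, so $\Gamma_{i+i'}<A_i+B_{i'}$. Conversely, if this last inequality holds, then the choice $A=A_i-\frac14$, $B=B_{i'}-\frac14$ gives a classifier better than $a_0$. This proves (5).

*Step 3: independent sets.* Impose eight linear equations on $j$:

- each of the three windows contains $N+1$ chosen objects;
- in each of them, the slots of the chosen objects sum to $N(N+1)/2$;
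- in each of the windows $\alpha,\beta$, slot 0 is used exactly once.

Let $g(j)=1$, and let $\alpha_i,\beta_i,\gamma_i$ be the slots of $A_i,B_i,\Gamma_i$. By (5), $\gamma_{i+i'}\ge\alpha_i+\beta_{i'}$. Since $\alpha_0=\beta_0=0$, we get $\gamma_i\ge\alpha_i$ and $\gamma_i\ge\beta_i$. The sums are equal, so the three sequences coincide. Next, $\alpha_{i+1}\ge\alpha_i+\beta_1\ge\alpha_i+1$, and the value of the sum forces $\alpha_i=i$.

Thus every slot is used once in each window. Such a vector $j$ is determined by the set of vertices for which the position $10s+2$ is chosen. Condition (5) fails exactly when this set contains both ends of an edge. So the solutions with $g(j)=1$ correspond bijectively to the independent sets.

*Step 4: extracting the number.* Put $t=3(N+1)$. For $|j|=t$, the left sides of the eight equations lie between 0 and $tN$. Treating them as digits in base $tN+1$, we combine the equations into one equation $\sum_i\kappa_ij_i=E$, with polynomially bounded integers $\kappa_i\ge0$.

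Put $m_i=\zeta\xi^{\kappa_i}$. Then $S_t(g,m)$ is a polynomial in $\zeta,\xi$ of polynomially bounded degree, and we find it by Theorem 3 and interpolation. Its coefficient of $\zeta^t\xi^E$ is the sum of $g(j)/\prod_ij_i!$ over the solutions. By Step 3, this is the number of independent sets. □

Theorems 2, 5 and 6 together prove Theorem 1.

## 6. Overstatement of efficiently computable bounds

The experiments in [5] show that the known upper bounds on $Q_\varepsilon$ are overstated. With three features, this cannot be avoided in the worst case.

**Theorem 7.** *Consider a family of classifiers on $\mathbb R^3$ such that all sets $a^{-1}(1)$ are convex and every rule $[x_c<\theta]$, $c=1,2,3$, is reproduced on every finite set. Then deciding whether $Q_{3/4}>0$ is NP-hard. Hence, unless P = NP, no polynomially computable bound $\widehat Q$ satisfies $Q_{3/4}\le\widehat Q\le K(L)\,Q_{3/4}$ on all inputs, whatever the function $K$.*

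The theorem applies to stumps, boxes, half-spaces and balls.

*Proof.* We use numerical three-dimensional matching, which is NP-complete [17, problem SP16]. We are given three lists of integers $w^c_1\le\dots\le w^c_n$, $c=1,2,3$, with total sum $nW$. We must decide whether they can be split into $n$ triples, each with one entry from every list and with sum $W$.

For all $c$ and $i$, put a *marker* with label 1 at $3\cdot4^{-i}e_c$. Whenever $w_i^1+w_j^2+w_k^3=W$, put a *triple* with label 0 at $(4^{-i},4^{-j},4^{-k})$. This point is the centroid of three markers.

Let $R\ge3n$ be the total number of markers and triples, and put $l=6R$. Add $l-4n$ objects with label 1 at the origin, and $6l$ objects with label 0 at each $e_c$. Then $L-l\le19l$.

Suppose that a solution exists. Let $X$ consist of the objects at the origin, all markers and the $n$ triples of the solution. The classifier equal to 1 on $\mathbb X$ makes $n$ training errors, and any classifier with $a(0)=0$ makes more.

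If $a(0)=1$, then by convexity the markers rejected on axis $c$ are those with $i\le s_c$, for some $s_c$. A triple is rejected only if one of its markers is. So $a$ errs on $s_1+s_2+s_3$ markers and is correct on at most that many training triples. Thus the constant classifier is a minimizer. It errs on the whole of $\bar X$, so $\delta(\mu X,X)=1-n/l>3/4$.

Conversely, let $a=\mu X$ and $\delta(a,X)\ge3/4$. If $a(e_c)=0$, then $a$ is correct on at least $5l>(L-l)/4$ testing objects, which is impossible. So $a(e_c)=1$ for all $c$.

If $a(0)=0$, then $a$ makes at least $l-R=5R$ training errors. But one of the points $0,e_1,e_2,e_3$ carries at least $5R/4$ training objects, and some rule $[x_c<1]$ is correct there. This rule makes fewer than $5R$ training errors, a contradiction. Hence $a(0)=1$, and by convexity $a=1$ on $\mathbb X$.

Comparison with the rules $[x_c<1]$ shows that $X$ has no objects at the points $e_c$. Comparison with the rules $[x_c<4^{-s}]$ shows that at most $s$ training triples have their $c$-th index at most $s$. Since $|X|=l$, there are exactly $n$ training triples.

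Their $c$-th indices, in increasing order, satisfy $i_s\ge s$, so $w^c_{i_s}\ge w^c_s$. The total weight of the triples is $nW$, so all these inequalities are equalities. The values in the training triples therefore form a solution. □

## 7. Conclusion

Among the models of Definition 1, free thresholds on one feature are the only case in which the probability of overfitting and the complete cross-validation can be calculated exactly in polynomial time, unless FP = #P. The capacity of the family does not decide this question. Trees of any size on one feature are tractable, while a single threshold with a choice between two features is not.

The hardness results concern the worst case and use samples with repeated points. They do not exclude additive approximation, which random partitions provide, or exact algorithms under assumptions on the data.

Several questions remain open here. They include relative approximation of $Q_\varepsilon$ for two features, and the complexity of $\mathcal R$ for the models not covered by parts 1 and 3 of Theorem 1. We also leave open the classification of families on the line that are invariant under shifts only.
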